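# Stable Denoisers Cannot Memorize in Any Fixed Dimension: The Sharp Step Size for Shallow Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a step size must be to stop a diffusion model from memorizing its $n$ training points. Wu, Marion, Biau and Boyer (2025) showed on the real line that large steps keep stable minima of denoising score matching away from the empirical optimum, by a margin that vanishes with the noise level $\sigma$. Higher dimensions, the right step size, and the effect on generated samples remained open. We resolve these questions for stable solutions of unregularized two-layer ReLU networks of any width, on data with a density in $\mathbb R^d$. For score networks at small noise, the threshold is $\sigma^2n^{-(d+1)/(2d)}$ up to constants. Above it, no stable network has a training error appreciably below that of returning its noisy input. Below it, some stable network memorizes. We also show that a stochastic sampler built from stable, clipped noise predictors reproduces a vanishing fraction of the training set once the step size exceeds $n^{-(d+3)/(2d)}$ by a polylogarithmic factor, and that this exponent is optimal.

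## 1 Introduction

What stops a diffusion model from copying its training set? Its objective, denoising score matching (Vincent, 2011), is minimized by the score of the smoothed empirical distribution, and sampling with that score returns training points. A wide network can approximate this minimizer, so the explanation has to involve training.

One candidate is the step size. Gradient descent with step size $\eta$ can settle stably only where the top eigenvalue of the Hessian is at most $2/\eta$. Qiao et al. (2024) showed that in univariate regression this condition rules out overfitting, even for networks that do not interpolate. Building on that work, Wu et al. (2025) proposed that large steps prevent memorization. For one-dimensional data and $\eta\gtrsim\sigma^2$, they proved that stable minima have positive excess risk. Their experiments suggested that the effect persists in higher dimension.

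Three questions remained. First, does the effect exist for $d\ge2$? Second, how strong is it, and at what step size does it begin? Their lower bound on the excess risk is of order $\sigma^{20}$, while the gap between memorizing and not denoising at all is of order $\sigma^{-2}$. Their bound is therefore compatible with almost perfect memorization. Third, does stability say anything about generated samples?

### 1.1 Summary of Contributions

We treat score, noise and data prediction together, through an output scale $|\nu|$ equal to $\sigma^2$, $\sigma$ and $1$ respectively. Let
$$\eta^\star=|\nu|\,n^{-\frac{d+1}{2d}}.$$

1. In every fixed dimension, if $\eta\ge C\eta^\star$ and $\sigma\le n^{-1/d}$, every stable solution has training error at least $1-\epsilon$ times that of the identity map (Theorem 4.3). If $\eta\le c\eta^\star$ and $\sigma\le cn^{-1/d}$, some stable solution has at most $\epsilon$ times that error (Theorem 3.1). There is no logarithmic gap.
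2. We bound the fraction of the training set that a stochastic sampler built from stable networks can reproduce (Theorem 4.4). The exponent of $n$ in the required step size is optimal for noise prediction.
3. For $d\ge2$, some assumption on the data is necessary. If the data are in convex position, score networks that memorize almost exactly are stable at $\eta=A\sigma^2$, for any fixed $A$ and all small $\sigma$ (Proposition 3.2).

**Technical novelty.** Our plan is that of Qiao et al.: turn a curvature bound at a non-interpolating point into a weighted variation bound, pass to the interior of the support, and apply metric entropy. Two steps need new arguments.

First, they control the residual part of the Hessian by keeping the ReLU kinks off the data. Gaussian noise puts data on every kink, which is why Wu et al. need bounded weights. We measure curvature only in directions that leave the kinks fixed, and the residual part disappears.

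Second, at the threshold the variation budget exceeds $\sqrt n$, so ordinary uniform convergence is vacuous. We prove a quadrature lemma that reaches the threshold, using the discrepancy of half-spaces.

**Disclaimers and limitations.** As in Qiao et al., a stable solution is any parameter of sharpness at most $2/\eta$. Our impossibility results thus cover stable local minima and all iterates below the edge of stability, but we do not prove that training reaches this set. The memorizing networks of Section 3 belong to the set. We do not claim that they are local minima or that gradient descent finds them.

We train all weights, whereas Wu et al. freeze the inner weights at $\pm1$, and our proof does not cover that variant. Constants depend on the dimension and the density. The sampling result uses one network per noise level and does not cover deterministic samplers.

### 1.2 Related Work and Implications of Our Results

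**Minima stability in function space.** Mulayoff et al. (2021) related the sharpness of univariate interpolating networks to weighted total variation, and Nacson et al. (2023) treated several variables. Qiao et al. (2024) removed interpolation. Liang et al. (2025a,b) extended this to multivariate regression and showed that rarely active neurons escape the constraint. Proposition 3.2 adapts their mechanism to denoising.

**Step size and memorization.** The closest result is that of Wu et al. (2025). It requires $\eta\gtrsim\sigma^2/(n^2\Delta)$, where the smallest spacing $\Delta$ is typically of order $n^{-2}$. For fully trained networks with $d=1$, we need only $\eta\gtrsim\sigma^2/n$, and we obtain excess risk $(1-\epsilon)\sigma^{-2}$. Marion and Wu (2026) list regularization along the trajectory and the role of data geometry among their open questions. Our results bear on both, since they need no stationarity and they distinguish data with a density from data in convex position.

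**Other explanations.** Bonnaire et al. (2025) and Favero et al. (2025) attribute the absence of memorization to early stopping. George et al. (2025) and Latourelle-Vigeant et al. (2026) analyze random-feature and lazy models. Ye et al. (2025) study network size, and Zeno et al. (2025) study minimum-norm shallow denoisers. We restrict neither training time, width, nor the size of the weights.

## 2 Notations and Problem Setup

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$, and $\tilde y=(y,1)$. Constants $c,C$ may change between lines. They never depend on $n$, $\sigma$, $\eta$ or the width.

**Training data.** The points $x_1,\dots,x_n\in\mathbb R^d$ are i.i.d. from $P$ and have empirical measure $P_n$. We write $PG=\int G\,dP$, and likewise $P_nG$. Let $Y=X+\sigma\xi$, where $X\sim P_n$ and $\xi\sim\mathcal N(0,I_d)$ are independent and $\sigma\le1$. The following holds throughout, except in Proposition 3.2.

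**Assumption 2.1.** $P$ has a bounded lower semicontinuous density $p$.

Examples are Gaussian mixtures and uniform distributions on bounded open sets. The set $U=\{p>0\}$ is open.

**Two-layer denoiser.** For any width $k$, let
$$f_\theta(y)=\sum_{j=1}^k a_j\,(z_j\cdot\tilde y)_+,\qquad D_\theta(y)=\kappa y+\nu f_\theta(y).$$
The parameter $\theta$ collects $a_j\in\mathbb R^d$ and $z_j=(w_j,b_j)\in\mathbb R^{d+1}$. As in Karras et al. (2022), the scalars $\kappa\in[0,1]$ and $\nu$ fix the parameterization, and we assume $\sigma^2\le|\nu|\le1$. The choices $(\kappa,\nu)=(1,\sigma^2)$, $(1,-\sigma)$ and $(0,1)$ make $f_\theta$ predict the score, the noise and the clean point.

**Loss function.** The training loss and the relative training error are
$$\mathcal L(\theta)=\frac12\,\mathbb E\Big|f_\theta(Y)-\frac{X-\kappa Y}{\nu}\Big|^2,\qquad \mathrm{Err}(\theta)=\frac{\mathbb E|D_\theta(Y)-X|^2}{d\sigma^2}=\frac{2\nu^2\mathcal L(\theta)}{d\sigma^2}.$$
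The identity map has $\mathrm{Err}=1$. If $p$ has finite Fisher information, the best possible error on fresh data is $1-O(\sigma^2)$ in these units. At small noise, any constant improvement on $1$ is therefore overfitting.

**Definition 2.2 (Stable solutions).** $\mathcal F(\eta)$ is the set of $\theta$, of any width, at which $\mathcal L$ is twice differentiable and $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le2/\eta$.

This set contains the twice differentiable linearly stable minima of gradient descent (Qiao et al., 2024, Lemma 2.2) and of stochastic gradient descent (Mulayoff et al., 2021, Lemma 1).

**Memorization by a sampler.** Let $A_i$ be the set of points within distance $r$ of $x_i$ whose nearest training point is $x_i$, with ties broken arbitrarily. For a distribution $Q$, define
$$\mathrm{Mem}_r(Q)=\sum_{i=1}^n\min\{Q(A_i),1/n\}.$$
If one draws $Ln$ samples from $Q$ with $L\ge1$, the expected fraction of the sets $A_i$ that are hit is at most $L\,\mathrm{Mem}_r(Q)$. We have $\mathrm{Mem}_r(P_n)=1$ and $\mathrm{Mem}_r(P)=O(nr^d)$.

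## 3 Stable Solutions Can Memorize at Small Step Sizes

We first determine what stability cannot prevent.

**Theorem 3.1.** *Suppose $P$ has bounded support. For each $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, the following holds with probability at least $1-\epsilon$. For all $\sigma\le cn^{-1/d}$, all $(\kappa,\nu)$ and all $\eta\le c\eta^\star$, some $\theta\in\mathcal F(\eta)$ has $\mathrm{Err}(\theta)\le\epsilon$.*

**Counter-example.** On the line, all but two data points lie between other data points. For $d\ge2$ every point can be extreme, as it is on a sphere. Much larger steps then fail.

**Proposition 3.2.** *Fix $\kappa$ and distinct $x_1,\dots,x_n\in B_1$, each a vertex of their convex hull. For each $\tau>0$ there is $c_1>0$, depending on the data, such that for all small $\sigma$ and all $\nu$, some $\theta$ satisfies*
$$\mathrm{Err}(\theta)\le e^{-c_1/\sigma^2},\qquad \lambda_{\max}(\nabla^2\mathcal L(\theta))\le\frac{\tau+12(1-\kappa)/n}{|\nu|}.$$

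For score prediction the sharpness is at most $\tau/\sigma^2$, with $\tau$ arbitrary. So the univariate condition $\eta\gtrsim\sigma^2$ does not extend to stable solutions on arbitrary multivariate data. Both results are proved in Appendix A.

## 4 Main Results

Section 4.1 describes stable solutions in function space. Sections 4.2 and 4.3 derive the consequences for denoising and for sampling.

### 4.1 Implicit Bias of Stable Denoisers

For $z\ne0$ define the weight $g(z)=\big(\mathbb E(z\cdot\tilde Y)_+/|z|\big)^2$, and set $g(0)=0$.

**Theorem 4.1.** *If $\mathcal L$ is twice differentiable at $\theta$, then for every unit vector $e\in\mathbb R^d$,*
$$\sum_{j=1}^k|e\cdot a_j|\,|z_j|\,g(z_j)\le\lambda_{\max}(\nabla^2\mathcal L(\theta)).$$

The bound involves neither the loss nor the size of the weights. Inside the support, $g$ can be removed. Call neuron $j$ *active on* $K$ if $z_j\cdot\tilde y>0$ for some $y\in K$.

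**Corollary 4.2.** *For each compact $K\subset U$ there is $C_K$ such that, with probability tending to one, for all $\sigma,\kappa,\nu,\eta$ and all $\theta\in\mathcal F(\eta)$,*
$$\sum_{j\text{ active on }K}|a_j|\,|z_j|\le C_K/\eta.$$

### 4.2 Stable Denoisers Do Not Overfit

**Theorem 4.3.** *For each $\epsilon\in(0,1)$ there is $C$ such that, for all large $n$, the following holds with probability at least $1-\epsilon$. For all $\sigma\le n^{-1/d}$, all $(\kappa,\nu)$ and all $\eta\ge C\eta^\star$,*
$$\inf_{\theta\in\mathcal F(\eta)}\mathrm{Err}(\theta)\ge1-\epsilon.$$

With Theorem 3.1, this identifies $\eta^\star$ as the threshold up to constants. The conclusion concerns the whole training loss, although the proof works in the interior. The value $1$ cannot be improved, since the empty network attains it when $\kappa=1$.

The score matching risk is $d\,\mathrm{Err}(\theta)/\sigma^2$. For bounded support and $n\sigma^d\to0$, its minimum is $o(\sigma^{-2})$ by Theorem 3.1. When $\eta/\eta^\star\to\infty$, every stable solution therefore has excess risk at least $(1-o(1))\,d/\sigma^2$.

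Under data prediction the threshold is $n^{-(d+1)/(2d)}$, independent of $\sigma$. The effect is thus not an artifact of the score growing as $\sigma\to0$.

### 4.3 Stable Samplers Do Not Reproduce the Training Set

Consider the last $T$ steps of a sampler. Step $t$ uses a denoiser $D_t$ at noise level $\sigma_t$, with $\kappa=1$ and scale $\nu_t$. Its predicted noise is $\hat\xi_t(y)=(y-D_t(y))/\sigma_t$. Let
$$Z_0=W+\beta_0\zeta_0,\qquad Z_t=Z_{t-1}-\alpha_t\,\Pi\big(\hat\xi_t(Z_{t-1})\big)+\beta_t\zeta_t,\qquad 0<\alpha_t\le\beta_t.$$
The $\zeta_t$ are fresh standard Gaussians, and the schedule is deterministic. The map $\Pi$ projects onto $B_M$, where $M=\infty$ is allowed. The variable $W$ summarizes all earlier steps, and its law may depend on the data in any way.

**Theorem 4.4.** *For each $\epsilon\in(0,1)$ there are $C,\rho>0$ such that, for all large $n$, every schedule with $Cn^{-1/d}\le\beta_0\le1$, and every $r\le n^{-1/d}/C$, the following holds with probability at least $1-\epsilon$. If each $D_t$ is a stable solution for a step size*
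$$\eta_t\ge C\,\frac{|\nu_t|}{\sigma_t}\sqrt T\,\Big(\frac{T\log n}{n}\Big)^{\frac{d+3}{2d}},$$
*then, for every $W$,*
$$\mathrm{Mem}_r\big(\mathrm{law}(Z_T)\big)\le\epsilon+\mathbb P\Big(\max_{t\le T}|Z_t-Z_T|>\rho\Big).$$

The last term is the probability of a macroscopic move during the final steps. For the Euler–Maruyama sampler, $\beta_t^2=\sigma_t^2-\sigma_{t+1}^2$ and $\alpha_t=\beta_t^2/\sigma_t$. Summing over $t\ge1$ gives $\sum\alpha_t\le2\sigma_1$ and $\sum\beta_t^2\le\sigma_1^2$. By the Markov and Doob inequalities, the last term is at most
$$\frac{2\sigma_1}{\rho}\Big(\sqrt d+\max_t\mathbb E\big|\Pi(\hat\xi_t(Z_{t-1}))\big|\Big).$$
It vanishes as $\sigma_1\to0$ whenever the predicted noise has bounded mean size, and in particular under clipping.

For example, take a geometric schedule from $n^{-1/d}\log n$ down to any fixed power of $1/n$, so that $T=O(\log n)$. For noise prediction, one step size $\eta\ge n^{-(d+3)/(2d)}\,\mathrm{polylog}(n)$ then suffices at all levels. Appendix D.1 shows that the conclusion fails at $\eta=c\,n^{-(d+3)/(2d)}/\log n$.

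## 5 Proof Overview

**Proof overview of Theorem 4.1.** The network is linear in the outer weights. It is also linear in the lengths of the $z_j$. In each of these two families of directions the loss is exactly quadratic, and Cauchy–Schwarz combines the two resulting bounds.

**Proof overview of Theorem 4.3.** Let $m$ be the Gaussian average of the displacement $y-D_\theta(y)$. A training error appreciably below $1$ forces $m$ to be small at the data while $\operatorname{div}m$ is positive there on average. Under the population this is impossible, because integration by parts shows that a small field has small average divergence. It remains to compare sample and population averages. Stability makes $m$ and $\operatorname{div}m$ combinations of half-space indicators with total weight $O(1+|\nu|/\eta)$. Lemma C.1 makes the comparison for weights up to $c\,n^{(d+1)/(2d)}$.

**Proof overview of Theorem 4.4.** The noise $\beta_0\zeta_0$ erases the fine-scale information in $W$, and stability limits what later steps can add. The possible output laws then have a total variation cover of size $e^{O(\epsilon n)}$. A fixed law overlaps a random training set with exponentially small probability, so a union bound applies.

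## 6 Conclusion

For two-layer ReLU denoisers in fixed dimension, stability excludes memorization at step sizes above a constant multiple of $|\nu|n^{-(d+1)/(2d)}$ and permits it below another. Stability also limits copying by stochastic samplers. The protection depends on most data lying inside their convex hull. Deeper networks, deterministic samplers, and the behavior of gradient descent just below the threshold remain open.

## References

- T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. NeurIPS, 2025.
- A. Favero, A. Sclocchi, M. Wyart. Bigger isn't always memorizing: early stopping overparameterized diffusion models. arXiv:2505.16959, 2025.
- A. J. George, R. Veiga, N. Macris. Denoising score matching with random features. arXiv:2502.00336, 2025.
- T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
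- H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.
- T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. NeurIPS, 2025a.
- T. Liang, A. Cloninger, R. Parhi, Y.-X. Wang. Generalization below the edge of stability: the role of data geometry. Preprint, 2025b.
- L. Ma, J. W. Siegel, J. Xu. Uniform approximation rates and metric entropy of shallow neural networks. Res. Math. Sci., 2022.
- T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.
- P. Marion, Y.-H. Wu. Understanding diffusion models requires rethinking (again) generalization. arXiv:2605.06077, 2026.
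- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. Discrete Comput. Geom. 13, 1995.
- R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: a view from function space. NeurIPS, 2021.
- M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR, 2023.
- D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: generalization by large step sizes. arXiv:2406.06838, 2024.
- M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. Ann. of Math. 164, 2006.
- J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- P. Vincent. A connection between score matching and denoising autoencoders. Neural Comput. 23, 2011.
- Y.-H. Wu, P. Marion, G. Biau, C. Boyer. Taking a big step: large learning rates in denoising score matching prevent memorization. COLT, 2025.
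- Z. Ye, Q. Zhu, M. Tao, M. Chen. Provable separations between memorization and generalization in diffusion models. arXiv:2511.03202, 2025.
- C. Zeno, H. Manor, G. Ongie, N. Weinberger, T. Michaeli, D. Soudry. When diffusion models memorize: inductive biases in probability flow of minimum-norm shallow neural nets. arXiv:2506.19031, 2025.

## A Proofs for the Constructions (Theorem 3.1 and Proposition 3.2)

### A.1 The Hessian

Suppose all $w_j\ne0$. Write $I_j=\mathbf 1\{z_j\cdot\tilde Y>0\}$ and $E=(D_\theta(Y)-X)/\nu$, and let $\varphi_\sigma$ be the density of $\sigma\xi$. The gradients are
$$\nabla_{a_j}\mathcal L=\mathbb E[E\,(z_j\cdot\tilde Y)_+],\qquad \nabla_{z_j}\mathcal L=\mathbb E[(E\cdot a_j)I_j\tilde Y].$$
These are continuously differentiable, and the moving half-spaces contribute surface terms. The Hessian form in a unit direction $(\dot a,\dot z)$ is $H_1+H_2+H_3$, where
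$$H_1=\mathbb E\Big|\sum_j\big(\dot a_j(z_j\cdot\tilde Y)_++a_jI_j\,\dot z_j\cdot\tilde Y\big)\Big|^2,\qquad H_2=2\sum_j\mathbb E\big[(E\cdot\dot a_j)I_j\,\dot z_j\cdot\tilde Y\big],$$
$$H_3=\frac1n\sum_{i,j}\int_{z_j\cdot\tilde y=0}\frac{a_j\cdot(D_\theta(y)-x_i)}{\nu|w_j|}\,(\dot z_j\cdot\tilde y)^2\,\varphi_\sigma(y-x_i)\,dS(y).$$

### A.2 Proof of Theorem 3.1

**A memorizing function.** Let $P$ be supported in $B_{R-1}$, and put $r_0=\gamma n^{-1/d}$ for a small constant $\gamma$. Let $S$ index the data points with no other data point within distance $2r_0$. Each index lies outside $S$ with probability at most $C\gamma^d$. By Markov's inequality, $|S|\ge(1-C\gamma^d/\epsilon)n$ with probability at least $1-\epsilon$.

Fix a smooth vector field $\Psi$ supported in $B_1$ with $\Psi(y)=y$ on $B_{1/2}$. Set
$$h(y)=\sum_{i\in S}r_0\,\Psi\big((y-x_i)/r_0\big),\qquad D^*(y)=y-h(y).$$
The summands have disjoint supports. Hence $D^*$ is $C$-Lipschitz, it fixes every data point, and it equals $x_i$ within distance $r_0/2$ of $x_i$ for $i\in S$.

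Disjointness also gives the Sobolev bound $\|h\|_{H^s}^2\le Cnr_0^{d+2-2s}$ for integers $s\ge0$. Cauchy–Schwarz in the Fourier domain extends it to half-integers. In particular, $\|h\|_{H^{(d+3)/2}}\le C\sqrt{n/r_0}$.

**A network representation.** We use a known Sobolev embedding (Mao et al., 2024) and recall its proof. Fourier inversion in polar coordinates gives
$$h(y)=\int_{\mathbb S^{d-1}}F_u(u\cdot y)\,du,\qquad F_u(t)=(2\pi)^{-d}\,\mathrm{Re}\int_0^\infty\hat h(su)e^{ist}s^{d-1}ds.$$
By Plancherel's theorem,
$$\int\|F_u\|_{H^2(\mathbb R)}^2\,du\le C\int(1+|\omega|^2)^2|\omega|^{d-1}|\hat h(\omega)|^2d\omega\le Cn/r_0.$$
For $|t|\le R$, Taylor's formula reads
$$F_u(t)=F_u(-R)+F_u'(-R)(t+R)_++\int_{-R}^RF_u''(b)(t-b)_+\,db,$$
and constants are multiples of $(R+t)_++(R-t)_+$. So on $B_R$, each coordinate of $(1-\kappa)y-h(y)$ is an integral of atoms $(u\cdot y-b)_+$, with $|u|=1$ and $|b|\le R$, against a signed measure of mass at most
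$$V=C\big(1+\sqrt{n/r_0}\big)\le C_\gamma\,n^{\frac{d+1}{2d}}.$$

Discretize these measures, without increasing their mass, so that the resulting finite network satisfies $|D_\theta-D^*|\le\sigma^2$ on $B_R$. Scale each neuron so that $|a_j|=|w_j|$. Then $|\theta|^2\le CV/|\nu|$, and $D_\theta$ is $CV$-Lipschitz on $\mathbb R^d$. Consequently
$$|D_\theta(y)-x_i|\le CV(|y-x_i|+\sigma)\quad\text{for all }y\text{ and }i.\tag{1}$$

**Error.** The properties of $D^*$ and (1) give
$$\mathrm{Err}(\theta)\le\frac{C\gamma^d}{\epsilon}+C\,\mathbb E\big[|\xi|^2;\,|\xi|>r_0/(2\sigma)\big]+C\sigma^2+CV^2\,\mathbb E\big[1+|\xi|^2;\,|\xi|>1/\sigma\big].$$
Choose $\gamma$ so that the first term is at most $\epsilon/3$. Since $r_0/\sigma\ge\gamma/c$, a small $c$ does the same for the second. The other two terms tend to zero, because $V\le C_\gamma\sigma^{-d}$.

**Sharpness.** By Cauchy–Schwarz, $H_1\le|\theta|^2\,\mathbb E|\tilde Y|^2$ and $|H_2|\le\mathbb E[|E||\tilde Y|]$. Both are at most $CV/|\nu|$. On any hyperplane, the substitution $y=x_i+\sigma y'$ gives
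$$\int(|y-x_i|+\sigma)\,|\tilde y|^2\varphi_\sigma(y-x_i)\,dS(y)\le C.$$
With (1) and $|a_j|=|w_j|$, this yields $|H_3|\le CV/|\nu|$. Therefore $\lambda_{\max}\le C_\gamma/\eta^\star$, and $\theta\in\mathcal F(\eta)$ when $c$ is small. ∎

### A.3 Proof of Proposition 3.2

Choose unit vectors $u_i$ with $u_i\cdot(x_{i'}-x_i)<0$ for all $i'\neq i$. Define
$$\ell_i(y)=u_i\cdot(y-x_i)+t,\qquad \ell_{i0}=\ell_i+t,\qquad \ell_{il}(y)=\ell_i(y)+s\,(y-x_i)_l\quad(1\le l\le d).$$
Fix a small $s\in(0,1)$. For all small $t>0$, these functions are negative at the other data points and lie in $[t,2t]$ at $x_i$. With $e_l$ the coordinate vectors, let
$$\nu f_\theta=\sum_i\Big[(1-\kappa)\,x_i\,\frac{(\ell_{i0})_+-(\ell_i)_+}{t}-\kappa\sum_{l=1}^de_l\,\frac{(\ell_{il})_+-(\ell_i)_+}{s}\Big].$$
Then $D_\theta$ does not depend on $\sigma$ or $\nu$, and it equals $x_i$ near $x_i$. Gaussian tails give the error bound.

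Realize each nonzero term $A\,(\ell)_+$ of $f_\theta$ by its own neuron $(A/\lambda)(\lambda\ell)_+$. Its parameter Jacobian at $x_i$ has squared operator norm at most $4\lambda^2t^2+2|A|^2/\lambda^2$. For the best $\lambda>0$ this is below $6t|A|$. Different data points activate disjoint sets of neurons. So at $\sigma=0$ the form $H_1$ is block diagonal, and
$$|\nu|H_1\le\frac{12(1-\kappa)+12dt/s}{n}.$$

All parameters scale as $|\nu|^{-1/2}$, so the norm of the form $|\nu|H_1$ does not depend on $\nu$. It converges to its value at $\sigma=0$, because no kink meets a data point. The residual vanishes near each $x_i$, so $|\nu|H_2$ and $|\nu|H_3$ are exponentially small in $1/\sigma^2$. Choose $t$ with $12dt/s<\tau/2$, and then take $\sigma$ small. ∎

## B Proof for the Variation Bound (Theorem 4.1 and Corollary 4.2)

**Proof of Theorem 4.1.** Omit neurons with $z_j=0$. Let $\mu_j=\sqrt{g(z_j)}$ and $\lambda=\lambda_{\max}(\nabla^2\mathcal L(\theta))$, and let $v$ be a unit vector indexed by the neurons.

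Along the unit-speed line $a_j\mapsto a_j+tv_je$, the network is affine in $t$. Differentiating the loss twice and applying Jensen's inequality,
$$\lambda\ge\mathbb E\Big(\sum_jv_j(z_j\cdot\tilde Y)_+\Big)^2\ge\Big(\sum_jv_j|z_j|\mu_j\Big)^2.$$
Along the unit-speed line $z_j\mapsto z_j+tv_jz_j/|z_j|$, the network is again affine for small $t$, by positive homogeneity. Hence
$$\lambda\ge\mathbb E\Big|\sum_jv_ja_j\frac{(z_j\cdot\tilde Y)_+}{|z_j|}\Big|^2\ge\Big(\sum_jv_j(e\cdot a_j)\mu_j\Big)^2.$$
Maximizing over $v$ gives $\sum_j|z_j|^2\mu_j^2\le\lambda$ and $\sum_j(e\cdot a_j)^2\mu_j^2\le\lambda$. Cauchy–Schwarz completes the proof. ∎

**Proof of Corollary 4.2.** The set $\mathcal Z$ of unit vectors $z$ with $\max_{y\in K}z\cdot\tilde y\ge0$ is compact. Put $G_z(x)=\min\{(z\cdot\tilde x)_+,1\}$.

For $z\in\mathcal Z$, the function $G_z$ is positive on a nonempty open subset of $U$, so $PG_z>0$. By continuity, $PG_z\ge2c$ on $\mathcal Z$ for some $c>0$. By the uniform law of large numbers, $P_nG_z\ge c$ on $\mathcal Z$ with probability tending to one.

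Jensen's inequality gives $\mathbb E(z\cdot\tilde Y)_+\ge P_nG_z$ for every $\sigma$. So $g(z_j)\ge c^2$ for every neuron active on $K$. Summing Theorem 4.1 over the coordinate vectors gives $C_K=2d/c^2$. ∎

## C Proof for the Denoising Lower Bound (Theorem 4.3)

Put $q=2d/(d+1)$. Let $\mathcal G(V)$ be the class of functions $x\mapsto\int\mathbf 1\{u\cdot x>t\}\,d\mu(u,t)$, where $\mu$ is a signed measure on $\mathbb S^{d-1}\times\mathbb R$ of mass at most $V$.

### C.1 A Quadrature Lemma

**Lemma C.1.** *Let $d\ge2$, let $K$ be a Borel set, and let $\chi$ be measurable with $|\chi|\le\mathbf 1_K$. For all $B,\delta>0$ there is $c_0>0$ such that, with probability tending to one,*
$$|(P-P_n)(\chi G)|\le\delta\quad\text{for all }G\in\mathcal G(c_0n^{1/q})\text{ with }P_n(\mathbf 1_KG^2)\le B^2.$$

*Proof.* Let $V=c_0n^{1/q}$ with $c_0\le1$. Fix $q'\in(1,q)$, which is possible because $d\ge2$. Write $[G]_M$ for $G$ clipped to $[-M,M]$.

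**Step 1: entropy.** Suppose $\mathcal G(V)$ shatters $y_1,\dots,y_v$ at scale $t$, in the sense of Appendix E. Take the signs $s_i$ given by Lemma E.1, and functions $G_+,G_-$ realizing the patterns $s$ and $-s$. Then
$$2tv\le\sum_is_i(G_+-G_-)(y_i)\le CVv^{\frac12-\frac1{2d}},$$
so $v\le C(V/t)^q=C(c_0/t)^qn$. Clipping does not increase the shattering dimension.

Let $H(M,\tau)$ be the largest, over all sets of $2n$ points, of the log covering number of $\{[G]_M:G\in\mathcal G(V)\}$ in the uniform norm at accuracy $\tau M$. We have $x\log^2(2e/(x\tau))\le C_\tau x^{q'/q}$ on $(0,2]$. Lemma E.2 therefore gives
$$H(M,\tau)\le C_\tau\,n\,(c_0/M)^{q'}.\tag{2}$$

**Step 2: population tails.** Fix a power of two $M\in[1,V]$, and let
$$k_M=\big\lceil nB^2/M^2+H(2M,1/8)+\log n\big\rceil.$$
Every $G$ in the statement has at most $k_M$ sample points in $K\cap\{|G|>M\}$. Let $\mathcal E_M$ be the event that some such $G$ has $nP(K\cap\{|G|>2M\})\ge16k_M$.

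Draw an independent second sample $x_1',\dots,x_n'$. On $\mathcal E_M$, Chebyshev's inequality shows that it has at least $8k_M$ points in $K\cap\{|G|>2M\}$, with conditional probability at least $1/2$.

Now condition on the unordered pairs $\{x_i,x_i'\}$. Fix a minimal cover of the functions $[G]_{2M}$ on these $2n$ points at accuracy $M/4$. If $G$ has both of the counts above, then a center $\hat G$ close to $[G]_{2M}$ defines a set
$$A=K\cap\{|\hat G|>3M/2\}$$
with at most $k_M$ points from the first sample and at least $8k_M$ from the second. If $A$ has $N$ points in total, then $N\ge8k_M$ and the two counts differ by at least $3N/4$.

For a fixed center, this difference is a sum of at most $N$ independent signs. By Hoeffding's inequality it is that large with probability at most $e^{-9N/32}\le e^{-2k_M}$. Hence
$$\mathbb P(\mathcal E_M)\le2e^{H(2M,1/8)-2k_M}\le2n^{-2}.$$

There are $O(\log n)$ values of $M$, so with probability tending to one no $\mathcal E_M$ occurs. We have $|G|\le V$. Summing over powers of two and using (2), for any power of two $M_0\ge1$,
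$$P\big(\mathbf 1_K(|G|-2M_0)_+\big)\le\sum_{M_0\le M\le V}\frac{32Mk_M}{n}\le C\Big(\frac{B^2}{M_0}+M_0^{1-q'}+\frac{V\log n}{n}\Big).$$
The last term tends to zero, since $q>1$. The corresponding empirical tail is at most $B^2/M_0$. We can thus fix $M_0$, independently of $c_0$, so that the two tails sum to at most $\delta/2$.

**Step 3: the bounded part.** Symmetrization and the maximal inequality for finite classes give
$$\mathbb E\sup_{G\in\mathcal G(V)}\big|(P-P_n)(\chi[G]_{2M_0})\big|\le CM_0\Big(\tau+\sqrt{(1+H(2M_0,\tau))/n}\Big).$$
By (2), choosing $\tau$ and then $c_0$ small makes this at most $\delta/4$ for large $n$. By the bounded differences inequality, the supremum is at most $\delta/2$ with probability tending to one. ∎

### C.2 Proof of Theorem 4.3

**Localization.** The density $p$ is an increasing limit of nonnegative continuous functions with compact support. Lowering one of these slightly, taking the positive part and mollifying gives $\psi\in C_c^\infty(U)$ with $0\le\psi\le p$ and $\int\psi\ge1-\epsilon/4$. Let $K=\operatorname{supp}\psi\subset B_R$, and let $K'\subset U$ be a closed $\rho$-neighborhood of $K$.

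Work on the event of Corollary 4.2 for $K'$. Let $f^\circ$ be the subnetwork of neurons active on $K'$, and set $h(y)=(1-\kappa)y-\nu f^\circ(y)$. Then $D_\theta(y)=y-h(y)$ on $K'$. Each coordinate of $h$ has the form
$$h_l(y)=\sum_j\omega_j(\bar z_j\cdot\tilde y)_+,\qquad|\bar z_j|=1,\qquad\sum_j|\omega_j|\le V:=2+C_{K'}|\nu|/\eta.$$
Given any $c_0>0$, we can ensure $(R+2)V\le c_0n^{1/q}$ for large $n$ by taking the constant $C$ of the theorem large.

Define $m_l(x)=\mathbb E\,h_l(x+\sigma\xi)$ and $J_l=\partial_lm_l$. Differentiating shows that $J_l$ is a Gaussian average of combinations of half-space indicators, so $J_l\in\mathcal G(V)$. For $|x|\le R$ and $|w|\le1$,
$$(w\cdot x+b)_+=\int_0^{R+|b|}\mathbf 1\{w\cdot x+b>t\}\,dt.$$
Replacing $b$ by $b+\sigma w\cdot\xi$ and averaging shows that $m_l$ agrees on $K$ with a member of $\mathcal G((R+2)V)$.

**A pointwise bound.** Gaussian integration by parts gives $\mathbb E[\xi_lh_l(x+\sigma\xi)]=\sigma J_l(x)$. Bessel's inequality for the orthonormal pair $1,\xi_l$ then yields
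$$\mathbb E\big(\sigma\xi_l-h_l(x+\sigma\xi)\big)^2\ge m_l(x)^2+\sigma^2(1-J_l(x))^2.$$
For $x\in K$ we have $D_\theta(x+\sigma\xi)-x=\sigma\xi-h(x+\sigma\xi)$ unless $|\xi|>\rho/\sigma$. That event contributes at most $CV^2e^{-c/\sigma^2}$ to the left side, which is $o(\sigma^2)$ because $V\le n\le\sigma^{-d}$. Therefore, uniformly in all parameters,
$$d\,\mathrm{Err}(\theta)\ge\sum_{l=1}^dP_n\Big(\mathbf 1_K\big[(1-J_l)^2+m_l^2/\sigma^2\big]\Big)-o(1).\tag{3}$$
We may assume $\mathrm{Err}(\theta)\le1$. For large $n$, (3) then implies
$$P_n(\mathbf 1_Km_l^2)\le2d\sigma^2,\qquad P_n(\mathbf 1_KJ_l^2)\le B^2:=(1+\sqrt{2d})^2.\tag{4}$$

**The case $d\ge2$.** Let $\chi=\psi/p$ and $\chi_l=\partial_l\psi/p$ on $K$, and let both vanish elsewhere. By lower semicontinuity, $p$ has a positive minimum on $K$. So $0\le\chi\le\mathbf 1_K$ and $|\chi_l|\le A\mathbf 1_K$ for some constant $A$. Integration by parts gives
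$$P(\chi J_l)=\int\psi\,\partial_lm_l=-\int m_l\,\partial_l\psi=-P(\chi_lm_l).$$
By (4), Lemma C.1 applies to $J_l$ with weight $\chi$ and to $m_l$ with weight $\chi_l/A$. Hence
$$|P_n(\chi J_l)|\le(1+A)\delta+|P_n(\chi_lm_l)|\le(1+A)\delta+A\sqrt{2d}\,\sigma.$$
Since $\mathbf 1_K(1-J_l)^2\ge\chi(1-2J_l)$, (3) gives
$$\mathrm{Err}(\theta)\ge P_n\chi-2(1+A)\delta-o(1).$$
Finally, $P_n\chi\to\int\psi\ge1-\epsilon/4$ in probability. Take $\delta=\epsilon/(8(1+A))$.

**The case $d=1$.** Write $m=m_1$ and $J=m'$. The function $J$ is continuous and has total variation at most $V$. Let $\delta=\epsilon/16$ and
$$\Omega=\{x:\ |m(x)|\le1/(\delta n),\ |J(x)|\ge\delta\}.$$
Split $\mathbb R$ into $N\le1+2V/\delta$ intervals on which $J$ oscillates by at most $\delta/2$. On an interval that meets $\Omega$, the derivative $m'$ has constant sign and $|m'|\ge\delta/2$. The part of $\Omega$ in that interval therefore has diameter at most $4/(\delta^2n)$. So $\Omega$ meets at most $2N$ cells of a fixed grid of that mesh.

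Let $n_b$ be the number of data points in cell $b$. Then $\mathbb E\sum_bn_b^2\le n(1+4\|p\|_\infty/\delta^2)$. With probability at least $1-\epsilon/2$, we thus have $\sum_bn_b^2\le C_\epsilon n$. By Cauchy–Schwarz,
$$P_n(\Omega)\le\sqrt{2NC_\epsilon/n}\le\delta$$
when $c_0$ is small and $n$ is large.

By (4) and $\sigma\le1/n$, at most a fraction $2\delta^2$ of the data lie in $K$ and have $|m|>1/(\delta n)$. It follows that $P_n(\mathbf 1_K\min\{|J|,1\})\le4\delta$. Since $(1-J)^2\ge1-2\min\{|J|,1\}$, (3) gives
$$\mathrm{Err}(\theta)\ge P_n(K)-8\delta-o(1).$$
As $P(K)\ge1-\epsilon/4$, the proof is complete. ∎

## D Proof for the Sampling Bound (Theorem 4.4)

We prove the bound with $10\epsilon$ in place of $\epsilon$, on an event of probability tending to one.

**Localization.** Choose a compact $K\subset U$ with $P(K)\ge1-\epsilon$. Choose $\rho$ so that the closed $2\rho$-neighborhood $K'$ of $K$ lies in $U$. Work on the event that $P_n(K^c)\le2\epsilon$ and that Corollary 4.2 holds for $K'$. Since $\beta_0\le1$, there is $R'$, independent of $W$, with $\mathbb P(|W|>R',\,Z_0\in K')\le\epsilon$.

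Define a modified chain with the same noise, replacing $W$ by $W\mathbf 1\{|W|\le R'\}$ and each $\Pi\circ\hat\xi_t$ by $\mathbf 1_{K'}\,(\Pi\circ\hat\xi_t)$. Let $\tilde Q$ be its final law. The two chains coincide if $|W|\le R'$ and all $Z_t\in K'$.

For large $n$ we have $r\le\rho$. So all $Z_t$ lie in $K'$ whenever $Z_T\in A_i$ with $x_i\in K$ and $\max_t|Z_t-Z_T|\le\rho$. Because the $A_i$ are disjoint,
$$\mathrm{Mem}_r(\mathrm{law}(Z_T))\le\mathrm{Mem}_r(\tilde Q)+3\epsilon+\mathbb P\big(\max_t|Z_t-Z_T|>\rho\big).\tag{5}$$

**Covering the initial law.** Round the modified $W$ to an $\epsilon\beta_0$-net of $B_{R'}$, which has $N\le(3R'/(\epsilon\beta_0))^d$ points. Then round the resulting probability vector to an $\epsilon$-net of the simplex in $\ell_1$, which has at most $(3/\epsilon)^N$ points. Each rounding changes the law of $Z_0$ by at most $\epsilon/2$ in total variation. If $C$ is large, the condition on $\beta_0$ leaves at most $e^{\epsilon n}$ initial laws.

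**Covering the networks.** On $K'$, each coordinate of $\hat\xi_t=-(\nu_t/\sigma_t)f_{\theta_t}$ belongs to the class of Lemma E.3 with
$$V=\frac{C_{K'}}{C\sqrt T}\Big(\frac n{T\log n}\Big)^{\frac{d+3}{2d}}.$$
Cover each of these $dT$ functions to accuracy $\epsilon/\sqrt{dT}$. The logarithm of the number of choices is at most
$$C'\,T\,\big(V\sqrt{dT}/\epsilon\big)^{\frac{2d}{d+3}}\log n,$$
where $C'$ does not depend on $C$. This is at most $\epsilon n$ when $C$ is large.

The projection $\Pi$ is a contraction. By the chain rule for Gaussian transitions, replacing the networks by their approximants costs at most
$$\sum_{t=1}^T\frac{\alpha_t^2}{2\beta_t^2}\cdot\frac{\epsilon^2}{T}\le\frac{\epsilon^2}2$$
in Kullback–Leibler divergence. By Pinsker's inequality, it costs at most $\epsilon/2$ in total variation.

We obtain a family $\mathcal Q$ of at most $e^{2\epsilon n}$ laws, which does not depend on the data. Every possible $\tilde Q$ is within $2\epsilon$ of some member in total variation.

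**Union bound.** For a fixed $Q\in\mathcal Q$, the variables $U_i=\min\{1,nQ(x_i+B_r)\}$ are i.i.d. By Fubini's theorem, their mean is at most $n\|p\|_\infty\mathrm{vol}(B_r)$, which is at most $\epsilon$ when $C$ is large. Hence
$$\mathbb P\Big(\sum_iU_i>5\epsilon n\Big)\le e^{(e-1)\epsilon n-5\epsilon n}\le e^{-3\epsilon n}.$$
With probability at least $1-e^{-\epsilon n}$, every $Q\in\mathcal Q$ therefore has $\mathrm{Mem}_r(Q)\le5\epsilon$. Disjointness of the $A_i$ makes $\mathrm{Mem}_r$ 1-Lipschitz in total variation, so $\mathrm{Mem}_r(\tilde Q)\le7\epsilon$. Substituting into (5) finishes the proof. ∎

### D.1 Optimality of the Exponent

Let $P$ be supported in $B_{R-1}$. Take the noise predictor of Appendix A.2 at $\sigma=n^{-1/d}/\log n$, with $\gamma$ small enough that $|S|\ge n/2$ with probability as close to one as desired. It is stable at $\eta=c\,n^{-(d+3)/(2d)}/\log n$.

Use one unclipped Euler–Maruyama step, $\alpha_1=\beta_1=\sigma$, so that $Z_1=D_\theta(Z_0)+\sigma\zeta_1$. Let $W$ be uniform on $B_{R-1/2}$, and take $\beta_0=n^{-1/d}\log n$ and $r=n^{-1/d}/\sqrt{\log n}$.

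The density of $Z_0$ is bounded below on $B_{R-3/4}$. So for $i\in S$, the event $|Z_0-x_i|\le r_0/2$ has probability at least $c/n$. On that event $|D_\theta(Z_0)-x_i|\le\sigma^2$, and hence $Z_1\in A_i$ with conditional probability tending to one. Thus $\mathrm{Mem}_r(\mathrm{law}(Z_1))$ is bounded below by a positive constant, while $|Z_1-Z_0|\to0$ in probability.

## E Technical Lemmas

A class *shatters* $y_1,\dots,y_v$ at scale $t$ if there are levels $c_i$ such that, for every $s\in\{\pm1\}^v$, some member $G$ satisfies $s_i(G(y_i)-c_i)\ge t$ for all $i$.

**Lemma E.1 (Matoušek, 1995).** *Any $v$ points $y_i\in\mathbb R^d$ admit signs $s_i$ such that $|\sum_{y_i\in H}s_i|\le C_d\,v^{1/2-1/(2d)}$ for every half-space $H$.*

Ma et al. (2022) applied this result to approximation by shallow networks.

**Lemma E.2 (Rudelson and Vershynin, 2006, Theorem 4.4, weakened).** *There are absolute constants $c,C$ with the following property. Let $\tau\in(0,1/2)$, and consider a class of $[-1,1]$-valued functions on $N$ points. Let $v$ be the size of the largest subset that it shatters at scale $c\tau$. Then its log covering number in the uniform norm at accuracy $\tau$ is at most $Cv\log^2(eN/(v\tau))$, read as $0$ when $v=0$.*

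**Lemma E.3.** *On $B_R$, the functions $\sum_j\omega_j(z_j\cdot\tilde y)_+$ with $|z_j|=1$ and $\sum_j|\omega_j|\le V$ have log covering number at most*
$$C_{d,R}\,(V/\delta)^{\frac{2d}{d+3}}\log(2+V/\delta)$$
*in the uniform norm at accuracy $\delta$.*

*Proof.* If $V/\delta\le1/(R+1)$, the zero function is a cover. Otherwise, note that on $B_R$ each unit neuron is a combination, with bounded coefficients, of atoms $(u\cdot y+b)_+$ with $|u|=1$ and $|b|\le R$.

Siegel (2023, Theorem 3) shows that a combination of such atoms with coefficient sum at most $V$ in absolute value is uniformly within $CVN^{-(d+3)/(2d)}$ of an $N$-term combination obeying the same bound. Take $N=\lceil C(V/\delta)^{2d/(d+3)}\rceil$. Then round the parameters of the $N$ terms to grids of size polynomial in $2+V/\delta$. ∎
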